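# Maximum Likelihood in GARMA-GARCH Models: Asymptotic Normality and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a GARMA-GARCH model the shape of the innovation distribution changes with the volatility, and the limit distribution of the maximum likelihood estimator (MLE) has remained open. We prove that the global MLE is strongly consistent and asymptotically normal for all orders whenever the variance is finite. The result covers the log-Gamma, logit-Beta and skew Student-$t$ models. We then show that normality can fail for a stationary, correctly specified model. In the log-Gamma model with GARCH(1,1) errors, under an explicit bound on the ARMA roots, the dynamic parameters are estimated at rate $\sqrt T$, $\sqrt{T\log T}$ or $T^{1/(1+\kappa)}$, according as the tail index $\kappa$ of the volatility is above, at or below one. In the last case the limit is non-Gaussian and is described by a gamma random measure. Nominal 95% intervals based on the conditional information have limiting coverage 95%, 83.4% and 0 in the three cases, whereas posterior intervals are asymptotically exact in all three.

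## 1 Introduction

An ARMA-GARCH model is usually built from i.i.d. innovations, which the past shifts and rescales. For positive or bounded data it is often more natural to begin with a parametric conditional distribution and let its parameters evolve. This is the approach of the GARMA models of Benjamin, Rigby and Stasinopoulos (2003) and Zheng, Xiao and Chen (2015). Zheng, Xiao and Chen (2022) added a GARCH equation for the conditional variance. They proposed a normal approximation for the MLE, based on the conditional Fisher information, and left its validity open.

The available theory does not settle the question. Francq and Zakoïan (2004, 2023) and Ling (2007) work with i.i.d. innovations, and Escanciano (2009) treats the Gaussian quasi-likelihood of a pure semi-strong GARCH process. For observation-driven models, Douc, Doukhan and Moulines (2013) and Sim, Douc and Roueff (2021) establish consistency. Normality is known for one-parameter exponential families under contraction conditions (Davis and Liu, 2016), and for a local MLE in a Beta GARCH(1,1) model with bounded volatility (Barreto-Souza, 2026). In a GARMA-GARCH model the volatility is unbounded and drives the shape parameters to the edge of their range. As a result, the expected log-likelihood can equal $-\infty$ arbitrarily close to the true parameter.

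In this paper we first prove the proposed approximation for a general class of conditional distributions and all orders, with no moment condition beyond a finite variance. We then follow the log-Gamma model into the infinite variance region, and find that the approximation remains true up to tail index one and fails from there on. We obtain the new rates and limits, prove that the rates are optimal, and give intervals that are valid in each regime.

Rates of this form are classical in endpoint estimation (Smith, 1985), and three regimes also occur in the i.i.d. model of Kozubowski, Sarantsev and Spiker (2026). Here each conditional density is positive and smooth with bounded Fisher information, and the singularity is created by the dynamics. Cavaliere, Mikosch, Rahbek and Vilandt (2024) found a threshold at tail index one in duration models. It is caused by a random sample size, and leads to slower rates and mixed normal limits.

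Our proofs follow the likelihood ratio method of Ibragimov and Has'minskii (1981), with an averaging device of the kind used by Birgé and Massart (1993). They also use the implicit renewal theorem of Goldie (1991) and the idea of a backward tail chain (Janssen and Segers, 2014).

Section 2 describes the model and the assumptions. Section 3 gives the main results, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Model

### 2.1 GARMA-GARCH model

Let $h$ be the y-link function. Let $f(y\mid\lambda)$, with $\lambda=(\mu,\sigma,\varphi)\in\mathbb R\times(0,\infty)\times\Phi$, be a density under which $h(y)$ has mean $\mu$ and standard deviation $\sigma$. The time invariant parameter $\varphi$ ranges over an open set $\Phi$ and may be absent. The model is
$$
p(y_t\mid\mathcal F_{t-1})=f(y_t\mid\mu_t,\sigma_t,\varphi),\quad \phi(L)h(y_t)=\phi_0+\delta(L)\varepsilon_t,\quad \beta(L)\sigma_t^2=\omega+\alpha(L)\varepsilon_t^2, \tag{1}
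$$
where $\varepsilon_t=h(y_t)-\mu_t$, $L$ is the lag operator, $r\ge1$, and
$$
\phi(z)=1-\sum_{j=1}^p\phi_jz^j,\quad \delta(z)=1+\sum_{j=1}^q\delta_jz^j,\quad \alpha(z)=\sum_{j=1}^r\alpha_jz^j,\quad \beta(z)=1-\sum_{j=1}^s\beta_jz^j .
$$
The vector $\theta\in\Theta\subset\mathbb R^n$ collects all parameters, and $\theta_0$ is its true value. We use two conditions.

**(C1)** $\Theta$ is compact and $\theta_0$ is an interior point. On $\Theta$ we have $\varphi\in\Phi$, $\omega,\alpha_j,\beta_j>0$, $\sum\beta_j<1$, and $\delta(z)\ne0$ for $|z|\le1$. At $\theta_0$, $\phi(z)\neq0$ for $|z|\le1$, the pairs $(\phi,\delta)$ and $(\alpha,\beta)$ are coprime, and $\deg\phi=p$ or $\deg\delta=q$.

**(C2)** The density is positive and continuously differentiable in $\lambda$, and $\lambda$ is identifiable with nonsingular Fisher information. For each $\sigma_*>0$ and compact $\Phi_*\subset\Phi$ there are $\iota_0,C>0$ such that, whenever $\sigma\ge\sigma_*$ and $\varphi\in\Phi_*$,
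$$
\int\sup_{\bar\lambda}\Big(|\partial_\mu\sqrt f|^2+|\partial_\sigma\sqrt f|^2+\sigma^{-2}|\partial_\varphi\sqrt f|^2\Big)(y\mid\bar\lambda)\,dy\le C. \tag{2}
$$
The supremum is over $|\bar\mu-\mu|+|\bar\sigma-\sigma|+\sigma|\bar\varphi-\varphi|\le\iota_0$.

Condition (C1) is the usual one for ARMA-GARCH models. Condition (C2) concerns only the family $f$ and does not involve the dynamics.

### 2.2 Some specific models

Zheng, Xiao and Chen (2022) introduced three models. Below, $\psi$ is the digamma function and $\psi_j$ is its $j$th derivative.

**(1) Log-Gamma model.** Here $h=\log$ and $\log y=m+\log G$, where $G\sim\mathrm{Gam}(c,1)$, $\psi_1(c)=\sigma^2$ and $m=\mu-\psi(c)$.

**(2) Logit-Beta model.** Here $h=\operatorname{logit}$ and $y\sim\mathrm{Beta}(c_1,c_2)$, where $\mu=\psi(c_1)-\psi(c_2)$ and $\sigma^2=\psi_1(c_1)+\psi_1(c_2)$.

**(3) GHSST model.** Here $h(y)=y$ and $y$ has the generalized hyperbolic skew Student-$t$ distribution, with $\varphi=(\nu,\tau)\in(4,\infty)\times\mathbb R$. Given an inverse Gamma$(\nu/2,1/2)$ variable $W$, it is normal with mean $\mu+\tau\varsigma^2\{W-(\nu-2)^{-1}\}$ and variance $\varsigma^2W$, where
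$$
\sigma^2=\frac{\varsigma^2}{\nu-2}+\frac{2\tau^2\varsigma^4}{(\nu-2)^2(\nu-4)}.
$$

**Lemma 1.** *All three families satisfy (C2).*

**Remark 1** (*The log-Gamma distribution at high volatility*). The density of $x=\log y$ is
$$
\exp\{c(x-m)-e^{x-m}\}/\Gamma(c). \tag{3}
$$
As $\sigma\to\infty$, we have $c\sim1/\sigma$ and $m-\mu\sim\sigma$. The density decays on the scale $\sigma$ to the left of $m$, but on the scale 1 to the right. Thus $m$ behaves more and more like an endpoint, and $\varepsilon/\sigma$ converges in law to $\mathsf e=1-\mathrm{Exp}(1)$.

### 2.3 Stationarity and tail behavior

For the log-Gamma model with $r=s=1$, put $A=(\alpha_1\mathsf e^2+\beta_1)^{1/2}$, evaluated at $\theta_0$. If $E\log A<0$, there is a unique $\kappa>0$ with
$$
EA^\kappa=1. \tag{4}
$$
We have $\kappa>2$ if and only if $\alpha_1+\beta_1<1$, and $\kappa>1$ if and only if $EA<1$.

**Lemma 2.** *Assume (C1) and (C2).*

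*(i) If $\sum\alpha_j+\sum\beta_j<1$, then (1) has a stationary ergodic solution, and every stationary solution has $E\sigma_t^2<\infty$.*

*(ii) The log-Gamma model with $r=s=1$ and $E\log A<0$ has a stationary ergodic solution, unique in law. The process $(\sigma_t,\varepsilon_t)$ is exponentially $\beta$-mixing, and $P(\sigma_t>x)\sim C_0x^{-\kappa}$ with $C_0>0$.*

We prove this directly and do not use the fourth moment bounds of Zheng, Xiao and Chen (2022). (In the log-Gamma case their constant 5 should be 8, because the conditional variance of $\varepsilon_t^2$ is $\psi_3+2\psi_1^2$.) From now on the data come from a stationary ergodic solution.

## 3 Parameter Estimation

Let $\tilde\lambda_t(\theta)$ be computed recursively from $y_{1-p},\dots,y_{t-1}$, with arbitrary fixed initial errors and variances. The MLE $\hat\theta$ is a maximizer over $\Theta$ of
$$
L_T(\theta)=\sum_{t=1}^T\log f(y_t\mid\tilde\lambda_t(\theta)).
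$$
Let $\lambda_t(\theta)$ be the version computed from the infinite past. An omitted argument means $\theta=\theta_0$. Define the score and the conditional information by
$$
S_t=\nabla_\theta\log f(y_t\mid\lambda_t(\theta))\big|_{\theta_0},\qquad J_t=E(S_tS_t'\mid\mathcal F_{t-1}),\qquad I_T=\sum_{t=1}^TJ_t .
$$

### 3.1 Models with finite variance

**Theorem 1.** *Assume (C1), (C2), and $\sum\alpha_j+\sum\beta_j<1$ at $\theta_0$. Then $\hat\theta\to\theta_0$ almost surely, $J=EJ_t$ is finite and positive definite, and*
$$
\sqrt T(\hat\theta-\theta_0)\Rightarrow N(0,J^{-1}),\qquad I_T^{1/2}(\hat\theta-\theta_0)\Rightarrow N(0,I).
$$
*In particular, this holds for the three models of Section 2.2 with any orders.*

**Remark 2** (*Failure of the classical conditions*). In the model of Lemma 2(ii), multiply $\omega$ and $\alpha_1$ by $(1-\iota)^2$, for any small $\iota>0$. Then $\sigma_t(\theta)=(1-\iota)\sigma_t$. By (3), the conditional Kullback–Leibler divergence is at least $c_te^{\iota\sigma_t/2}-C$ when $\sigma_t$ is large. Since $\sigma_t$ has a power tail, the expected log-likelihood at $\theta$ is $-\infty$. Hence, however large $\kappa$ is, the Hessian has no integrable bound on any neighborhood of $\theta_0$.

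### 3.2 The phase transition

Consider the log-Gamma model with $r=s=1$ and $E\log A<0$. Let $\rho_0$ be the largest modulus of a reciprocal root of $\phi(z)\delta(z)$, with $\rho_0=0$ if there is no root. We assume
$$
\rho_0^{k_0}\,EA^{\kappa-k_0}<1,\qquad k_0=\min(2,1+\kappa). \tag{5}
$$
This prevents a shock from persisting in the mean long after it has left the volatility. It is automatic if $\kappa\ge2$. Since $A>\sqrt{\beta_1}$, it also holds whenever $\rho_0^2\le\beta_1$.

Partition $\theta$ into the intercepts and the dynamic parameters,
$$
a=(\phi_0,\omega),\qquad b=(\phi_1,\dots,\phi_p,\delta_1,\dots,\delta_q,\alpha_1,\beta_1).
$$
The limits involve a vector $\Xi$, which describes $\nabla_bm_t/\sigma_t$ when $\sigma_t$ is large. Let $\mathsf e_1,\mathsf e_2,\dots$ be i.i.d. with density $(\alpha_1x^2+\beta_1)^{\kappa/2}e^{x-1}$ on $x<1$. Put $A_j=(\alpha_1\mathsf e_j^2+\beta_1)^{1/2}$ and $\xi_j=\mathsf e_j/(A_1\cdots A_j)$. Define $g_j\in\mathbb R^{p+q}$ by
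$$
\sum_{j\ge1}g_jz^j=\big(z/\phi(z),\dots,z^p/\phi(z),\,z/\delta(z),\dots,z^q/\delta(z)\big),
$$
and set
$$
\Xi=\Big(\sum_{j\ge1}g_j\xi_j-\alpha_1\sum_{i,j\ge1}\beta_1^{i-1}g_j\xi_i\xi_{i+j},\ \ \frac1{2\alpha_1},\ \ \frac{\alpha_1}2\sum_{i\ge2}(i-1)\beta_1^{i-2}\xi_i^2\Big). \tag{6}
$$

For $\kappa=1$, let $\Omega=C_0E\,\Xi\Xi'$. For $\kappa<1$, define a measure on $\mathbb R^{n-2}\setminus\{0\}$ by
$$
\Lambda(B)=C_0\kappa\int_0^\infty P(x\Xi\in B)\,x^{-2-\kappa}dx. \tag{7}
$$
Let $\mathcal G$ be the gamma random measure with shape $\Lambda$. Its values on disjoint sets are independent, and $\mathcal G(B)\sim\mathrm{Gam}(\Lambda(B),1)$. Put
$$
\mathcal L(u)=\lim_{\iota\downarrow0}\int_{|v|>\iota}\big\{(1-e^{-u'v})\,\mathcal G(dv)-u'v\,\Lambda(dv)\big\}. \tag{8}
$$

**Theorem 2.** *Consider the log-Gamma-GARMA$(p,q)$-GARCH$(1,1)$ model under (C1), $E\log A<0$ and (5). Then $\hat\theta\to\theta_0$ almost surely, and the following hold.*

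*(i) If $\kappa>1$, all conclusions of Theorem 1 remain true.*

*(ii) If $\kappa=1$, then $\Omega$ is finite and positive definite, and*
$$
\sqrt{T\log T}\,(\hat b-b_0)\Rightarrow N(0,2\Omega^{-1}).
$$

*(iii) If $\kappa<1$, then $\mathcal L$ has almost surely a unique maximizer $U$, and*
$$
T^{1/(1+\kappa)}(\hat b-b_0)\Rightarrow U .
$$
*The vector $U$ has a density, and $P(|u'U|\ge x)\ge\frac14\exp(-Cx^{1+\kappa})$ for all unit vectors $u$ and all $x>0$. In particular, no $u'U$ is Gaussian.*

*In cases (ii) and (iii), $\sqrt T(\hat a-a_0)\Rightarrow N(0,J_a^{-1})$, where $J_a$ is the expectation of the $a$-block of $J_t$. The convergence is joint, and the limits for $\hat a$ and $\hat b$ are independent.*

**Remark 3** (*Origin of the rate*). A change of size $\eta$ in $b$ moves $m_t$ by about $\eta\sigma_t$. This exceeds one for about $T\eta^\kappa$ observations. Each of these falls near $m_t$ with probability about $\eta$, so the change becomes detectable when $T\eta^{1+\kappa}\approx1$. The process (8) is the log-likelihood of a Gamma regression with log link and infinitesimal shapes $\Lambda(dv)$.

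**Remark 4** (*Size of the nonregular region*). If $\alpha_1+\beta_1=1+x\alpha_1^2$ with $0<x<4$, a Taylor expansion of (4) gives $\kappa\to2-x/2$ as $\alpha_1\to0$. For small $\alpha_1$, the range $\kappa<1$ therefore occupies about half of the strip between the IGARCH line and the curve $E\log A=0$.

### 3.3 Confidence intervals and optimality

Let $N_T$ be the diagonal matrix of the reciprocal rates in Theorem 1 or 2, and let
$$
t_j=(\hat\theta_j-\theta_{0j})\big/\{(I_T^{-1})_{jj}\}^{1/2}.
$$

**Theorem 3.** *(i) Under the assumptions of Theorem 2, let $\theta_j$ be a coordinate of $b$. Then $t_j\Rightarrow N(0,1)$ if $\kappa>1$, $t_j\Rightarrow N(0,2)$ if $\kappa=1$, and $|t_j|\to\infty$ in probability if $\kappa<1$.*

*Under the assumptions of either theorem, the following hold for every coordinate.*

*(ii) Let $\pi$ be positive and continuous on $\Theta$. Under the posterior density proportional to $\pi(\theta)e^{L_T(\theta)}$, the probability of $\{\theta_j\le\theta_{0j}\}$ converges in law to the uniform distribution on $(0,1)$. Hence equal-tailed posterior intervals have asymptotically exact coverage.*

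*(iii) Let $Q_{T,z}$ be the law of the model with parameter $\theta_0+N_Tz$, started from the initial values used in $L_T$. No estimator of $\theta_j$ has error $o_p((N_T)_{jj})$ under $Q_{T,z}$ for two values of $z$ with different $j$th coordinates.*

**Remark 5** (*The factor two*). At $\kappa=1$, each dyadic range of volatility up to $T$ contributes equally to $I_T$. Only the ranges up to about $\sqrt T$ contribute to the local likelihood. This gives the coverage $P(|N(0,2)|\le1.96)\approx0.834$. A related doubling of second moments appears in Bálint, Chernov and Dolgopyat (2017).

**Remark 6** (*Posterior intervals*). The intervals in (ii) require no knowledge of $\kappa$, $C_0$ or the regime. Their validity comes from the shift invariance of the limit experiment, as in Chernozhukov and Hong (2004).

## 4 Concluding remarks

The normal approximation proposed for GARMA-GARCH models is correct throughout the finite variance region. In the log-Gamma model it continues to hold past the IGARCH line, and it breaks down when the volatility ceases to have a finite mean. Beyond that point the MLE converges faster than $\sqrt T$, yet the conditional information overstates its precision by an unbounded factor.

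Theorem 1 allows arbitrary orders. Theorem 2 is restricted to GARCH(1,1) errors and to condition (5), and all limits are for fixed $\theta_0$. Infinite variance logit-Beta models, where the innovation distribution also depends on the mean, are not treated here.

## A Appendix

We write $E_t=E(\cdot\mid\mathcal F_{t-1})$. The letters $C$ and $\gamma$ denote large and small positive constants that may change from line to line. Sums over $t$ run from 1 to $T$. We first record three tools.

**(T1)** (Goldie, 1991, Theorem 2.3 and Lemma 9.4.) Let $A>0$ have $EA^\kappa=1$ and $EA^\kappa|\log A|<\infty$, with $\log A$ nonarithmetic. Let $X_0,X_1>0$ have the same law, with $X_0$ independent of $A$ and $E|X_1^\kappa-(AX_0)^\kappa|<\infty$. Then
$$
x^\kappa P(X_0>x)\to E\{X_1^\kappa-(AX_0)^\kappa\}/(\kappa EA^\kappa\log A).
$$

**(T2)** Let $X_t(z)$ be martingale differences, continuously differentiable on a fixed convex body containing 0, with $X_t(0)=0$. Then
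$$
E\sup_z\Big|\sum_tX_t(z)\Big|^2\le C\sum_tE\sup_z|\nabla X_t(z)|^2. \tag{9}
$$
Indeed, Morrey's inequality bounds the supremum by the $L^{n+1}$ norm of the gradient, and $L^{n+1}$ has martingale type 2 (Pisier, 1975).

**(T3)** (Jakubowski, 1986.) For an adapted array $X_{Tt}$, if $\prod_tE_te^{iX_{Tt}}$ converges in probability to a nonzero constant, then $E\exp(i\sum_tX_{Tt})$ converges to the same constant.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The first two families are minimal exponential families in smooth one-to-one coordinates with nonsingular Jacobian, so for them only (2) needs proof.

*Log-Gamma.* We have $\sigma^2=c^{-2}+\psi_1(1+c)$ and $m-\mu=c^{-1}-\psi(1+c)$. Hence $\sigma c$ and $(m-\mu)/\sigma$ are analytic in $1/\sigma$ at zero, with value 1. For $\sigma$ bounded away from zero,
$$
c\asymp\sigma^{-1},\quad \partial_\sigma^jc=O(\sigma^{-1-j}),\quad \partial_\sigma m=1+O(\sigma^{-1}),\quad \partial_\sigma^2m=O(\sigma^{-1}). \tag{10}
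$$
Put $z=x-m$. The density (3) is at most $Cc\exp(cz-e^z)$. The first two derivatives of its logarithm in $(\mu,\sigma)$ are $O(e^z+c+c^2|z|)$. Therefore
$$
|\nabla\sqrt f|^2+|\nabla^2\sqrt f|^2\le Cc\,(e^{-|z|}+c^2e^{-\gamma c|z|}).
$$
If $|\bar\lambda-\lambda|\le d\le\sigma/2$, then $m$ moves by at most $Cd$ and $c$ changes by a bounded factor. Integration gives
$$
\int\sup_{|\bar\lambda-\lambda|\le d}\big(|\nabla\sqrt f|^2+|\nabla^2\sqrt f|^2\big)\le C(1+d)/\sigma, \tag{11}
$$
which implies (2).

For the other families, note that if $f$ is a marginal of a density $g$, then $|\nabla\sqrt f|^2\le\int|\nabla\sqrt g|^2$ by the Cauchy–Schwarz inequality. It is thus enough to verify (2) for a joint density.

*Logit-Beta.* Write $h(y)=X_1-X_2$ for independent log-Gamma variables with shapes $c_1,c_2$ and means $\mu,0$. By symmetry, assume $c_1\le c_2$. Then $c_1\le C$ and $c_1\asymp1/\sigma$. With $p_i=\psi(c_i)$ and $v=\psi_1\circ\psi^{-1}$,
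$$
d\mu=dp_1-dp_2,\qquad 2\sigma\,d\sigma=v'(p_1)dp_1+v'(p_2)dp_2 .
$$
Since $v'<0$ and $|v'(p_1)|\asymp\sigma$, both $p_i$ have bounded gradients in $(\mu,\sigma)$. So does the standard deviation of $X_1$, and (11) applies to $X_1$. It also applies to $X_2$ when $c_2\le4$.

For $c\ge2$, let $g_c$ be the centered log-Gamma density and $\chi_0(z)=e^z-1-z$. Stirling's formula and $e^{\psi(c)}\ge c-1/2$ give
$$
g_c\le C\sqrt c\,e^{-c\chi_0/2},\qquad |c\,\partial_c\log g_c|\le C(1+c\chi_0).
$$
Also $d\log c_2/dp_2=1/(c_2\psi_1(c_2))\le1$. For $c_2>4$, the envelope for $X_2$ is therefore at most $C\sqrt{c_2}\,e^{-\gamma c_2\chi_0}$, whose integral is bounded. The product rule gives (2) for $(X_1,X_2)$.

*GHSST.* The equation for $\sigma^2$ gives $\gamma\le\varsigma\le C\sigma$ and $|\tau|\varsigma^2\le C\sigma$. Implicit differentiation shows that the derivatives of $\log\varsigma$ in $\sigma,\nu,\tau$ are $O(1/\sigma)$, $O(1)$ and $O(\varsigma^2/\sigma)$. With the weights in (2), the gradient of $\log\varsigma$ is thus bounded, and that of $E(y\mid W)$ is $O(\varsigma(1+W))$.

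Over the ball in (2), the normal mean moves by at most $C(1+W)/\sqrt W$ standard deviations. After integration in $y$, the envelope for $(W,y)$ is at most
$$
C\{(1+W)/\sqrt W\}^3(1+\log^2W)\sup_{\bar\nu}W^{-\bar\nu/2-1}e^{-1/(2W)} .
$$
This is integrable because $\bar\nu>4$.

Finally, use the location $\xi=\mu-\tau\varsigma^2/(\nu-2)$ and $(\varsigma,\nu,\tau)$ as coordinates. The log-density is $\tau(y-\xi)$ plus a nonconstant even function of $y-\xi$. By the large-argument expansion of the Bessel function, it equals $\tau y-|\tau y|-(\nu/2+1)\log|y|+O(1)$ for $\tau\ne0$, and $-(\nu+1)\log|y|+O(1)$ for $\tau=0$. The tails determine $(\nu,\tau)$, and the first two moments determine $(\mu,\sigma)$. In one tail the $\tau$-score grows linearly, the $\nu$-score grows logarithmically, and the other two are bounded. The $\varsigma$-score is even about $\xi$ and nonzero, whereas the $\xi$-score has a nonzero odd part. The four scores are therefore linearly independent. ∎

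**Proof of Lemma 2.** (i) The lagged values of $(h(y_t),\varepsilon_t,\sigma_t)$ form a Markov chain, which is Feller by Scheffé's lemma. From a fixed state, $E\sigma_t^2$ converges to $\omega/(1-\sum\alpha_j-\sum\beta_j)$, and $Eh(y_t)^2$ stays bounded. The Krylov–Bogoliubov theorem and ergodic decomposition give a stationary ergodic solution. For any stationary solution,
$$
E(\sigma_t^2\wedge K)\le E\{E(\sigma_t^2\mid\mathcal F_0)\wedge K\}.
$$
Let $t\to\infty$ and then $K\to\infty$.

(ii) Here $\sigma_t$ is itself a Markov chain. A $\mathrm{Gam}(c,1)$ variable has the law of a $\mathrm{Gam}(c+1,1)$ variable times an independent uniform variable to the power $1/c$. So we may write $\varepsilon_0=\mathsf e/c_0+\zeta$, where $\mathsf e$ is independent of $\sigma_0$ and each conditional moment of $\zeta$ is bounded. Since $\sigma-1/c$ is bounded,
$$
|\varepsilon_0-\mathsf e\sigma_0|+|\sigma_1-A\sigma_0|\le C(1+|\mathsf e|+|\zeta|). \tag{12}
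$$
Hence, for every $x>0$,
$$
E\{|\sigma_1^x-(A\sigma_0)^x|\mid\sigma_0\}\le C\sigma_0^{(x-1)_+}.
$$
For $0<x<\kappa$, this is a geometric drift condition for $\sigma^x$. The transition density of $\sigma_1^2$ is positive and continuous above $\omega+\beta_1\sigma_0^2$. So the chain is irreducible and aperiodic, and compact sets are small. Theorem 15.0.1 of Meyn and Tweedie (2009) gives existence, uniqueness, mixing, and $E\sigma_t^x<\infty$. The ARMA equation then defines $h(y_t)$.

By (T1), the tail limit $C_0$ exists and is a positive multiple of $E\{(Pg-g)(\sigma_0)\}$, where $P$ is the transition kernel and $g(\sigma)=\sigma^\kappa$. Adding an integrable function to $g$ does not change this expectation. We may therefore take $g=(\sigma^\kappa-\sigma^x-K)_+$, with $(\kappa-1)_+<x<\kappa$. If $K$ is large, then on $\{g>0\}$,
$$
Pg-g\ge(1-EA^x)\sigma^x-C\sigma^{(\kappa-1)_+}>0 .
$$
On $\{g=0\}$ we have $Pg>0$. Thus $C_0>0$. ∎

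### A.2 Bounds on the recursions

We call the setting of Theorem 1 *Case F*, and the setting of Theorem 2 with $\kappa\le2$ *Case G*. These cover both theorems. Define $(\varpi(\eta),\eta_T)$ to be
$$
(\eta^2,\ T^{-1/2}),\qquad (\eta^2\log(1/\eta),\ (T\log T)^{-1/2}),\qquad(\eta^{1+\kappa},\ T^{-1/(1+\kappa)}),
$$
in the regular cases (Case F or $\kappa>1$), for $\kappa=1$, and for $\kappa<1$, respectively. In the regular cases we regard all of $\theta$ as $b$ and omit $a$. Put
$$
w_t(\theta)=\{f(y_t\mid\lambda_t(\theta))/f(y_t\mid\lambda_t)\}^{1/2},\qquad H_t(\theta)=1-E_tw_t(\theta)=\tfrac12E_t(w_t(\theta)-1)^2 .
$$
Define $\tilde w_t$ in the same way, with $\tilde\lambda_t(\theta)$ in the numerator.

*Global bounds.* The residual $\varepsilon_t(\theta)$ is a constant plus a linear filter of the true errors, with transfer function $(\phi/\delta)_\theta(\delta/\phi)_{\theta_0}$. Also $\mu_t(\theta)-\mu_t=\varepsilon_t-\varepsilon_t(\theta)$. Write $\alpha(z)/\beta(z)=\sum o_jz^j$. Then $\sigma_t(\theta)$ is the $\ell^2$ norm of
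$$
\big(\sqrt{\omega/\beta(1)},\ \sqrt{o_1}\,\varepsilon_{t-1}(\theta),\ \sqrt{o_2}\,\varepsilon_{t-2}(\theta),\dots\big). \tag{13}
$$
Each $o_j$ is a polynomial of degree at most $j$ with nonnegative coefficients, so $|\nabla o_j|\le Cjo_j$. Moreover $|\varepsilon_{t-1}|\le C\sigma_t$. Hence, on a compact neighborhood of $\Theta$, the functions $\mu_t(\theta)$, $\sigma_t(\theta)$ and their gradients are bounded by $C\bar M_t$, where $\bar M_t=\sum_{j\ge0}\bar\rho^j\sigma_{t-j}$ for some $\bar\rho<1$.

Cover a ball of radius $\eta$ by balls of radius $\gamma/\bar M_t$ and apply (2). This gives
$$
E_t\sup_{|\theta-\theta_0|\le\eta}|\nabla w_t|^2\le C\bar M_t^2(1+\eta\bar M_t)^n. \tag{14}
$$
A similar covering applies to the supremum of $|\nabla_\lambda\sqrt{f(y_t\mid\lambda)}|/\sqrt{f(y_t\mid\lambda_t)}$ over $|\mu|\le C\bar M_t$, $\sigma_*\le\sigma\le C\bar M_t$ and $\varphi\in\Phi_*$. Its conditional second moment is at most $C\bar M_t^C$. So this supremum, and also $\sup_\theta|\nabla w_t|$, has a finite moment of some positive order.

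The recursions are stable and $\bar M_t$ grows subexponentially, so $\sup_\Theta|\tilde\lambda_t-\lambda_t|$ decays exponentially, almost surely. Consequently,
$$
\sum_{t\ge1}\sup_\Theta|\tilde w_t-w_t|<\infty\quad\text{a.s.} \tag{15}
$$

*Identification.* By (C2), both $\varepsilon_t$ and $\varepsilon_t^2$ are conditionally nondegenerate. An affine combination of past errors, or of past squared errors, therefore vanishes almost surely only if all its coefficients vanish. Apply this first to $\mu_t(\theta)-\mu_t$ and then to $\sigma_t^2(\theta)-\sigma_t^2$. Coprimality and the degree conditions show that $\lambda_t(\theta)=\lambda_t$ a.s. forces $\theta=\theta_0$.

Likewise, a vanishing directional derivative of $\lambda_t(\theta)$ at $\theta_0$ gives $\dot\phi\delta=\phi\dot\delta$ and then $\dot\alpha\beta=\alpha\dot\beta$. The dotted polynomials have no constant term, so they vanish, and then so does the whole direction. Thus $EH_t(\theta)>0$ for $\theta\ne\theta_0$, and $P(u'J_tu>0)>0$ for $u\neq0$.

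*Local bounds.* In Case F, put $M_t=\bar M_t$, so that $EM_t^2<\infty$. In Case G, use (5) and $A>\sqrt{\beta_1}$ to choose $k>k_0$ and $\rho\in(\max(\rho_0,\sqrt{\beta_1}),1)$ with $\rho^kEA^{\kappa-k}<1$. If $\kappa>1$, also take $k<1+\kappa$. Put
$$
M_t=\sum_{j\ge0}\rho^j\sigma_{t-j},\qquad R_t=M_t/\sigma_t,\qquad V_t=\nabla_bm_t,\qquad \Delta_t=m_t(\theta)-m_t .
$$

The rest of this subsection concerns Case G. Near $\theta_0$, the first two derivatives of $\mu_t(\theta)$ and of the vector (13) are $O(M_t)$. They are $O(1)$ if at least one derivative is taken in $a$. Consider a box $B=\{|a-a_0|\le\eta_a,\ |b-b_0|\le\eta\}$, and put
$$
d_t=\eta_a+\eta M_t,\qquad \tau_t=\eta_a+\eta R_t .
$$
Suppose $\tau_t\le\gamma$. Then $|\lambda_t(\theta)-\lambda_t|\le Cd_t\le\sigma_t/2$ on $B$. The $aa$, $ab$ and $bb$ derivatives of $\lambda_t(\theta)$ are $O(1)$, $O(R_t)$ and $O(M_tR_t)$. From (10) and (11) we obtain $|\Delta_t|+\sigma_t^2|c_t(\theta)-c_t|\le Cd_t$ and
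$$
E_t\sup_B|\nabla_aw_t|^2\le C,\qquad E_t\sup_B|\nabla_bw_t|^2\le C(1+d_t)M_tR_t, \tag{16}
$$
$$
|\Delta_t-(\theta-\theta_0)'\nabla m_t|+\sigma_t^2|c_t(\theta)-c_t-(\theta-\theta_0)'\nabla c_t|\le Cd_t\tau_t . \tag{17}
$$
Let $G_t=y_te^{-m_t}$, which is conditionally $\mathrm{Gam}(c_t,1)$. By (3),
$$
2\log w_t=G_t(1-e^{-\Delta_t})-c_t\Delta_t+(c_t(\theta)-c_t)\varepsilon_t+O(d_t^2/\sigma_t^2), \tag{18}
$$
$$
S_t=(G_t-c_t)\nabla m_t+\varepsilon_t\nabla c_t,\qquad \operatorname{Cov}_t\begin{pmatrix}G_t\\ \varepsilon_t\end{pmatrix}=\begin{pmatrix}c_t&1\\1&\sigma_t^2\end{pmatrix}. \tag{19}
$$

### A.3 Observations with large volatility

**Lemma 3.** *In Case G, $E(R_t^k;\sigma_t>x)\le Cx^{-\kappa}$ for all $x>0$. If $\kappa\le1$, then conditionally on $\sigma_t>x$, as $x\to\infty$,*
$$
(\sigma_t/x,\ V_t/\sigma_t)\Rightarrow(Y,\Xi),
$$
*where $Y$ is independent of $\Xi$ and $P(Y>y)=y^{-\kappa}$ for $y\ge1$. Moreover $E|\Xi|^k<\infty$, and $\Xi$ is not concentrated on a proper linear subspace.*

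**Proof.** Fix $v>0$ and $B_v>EA^{-v}$. Note that $EA^{-v}>1$ by Jensen's inequality. By (12) and bounded convergence, $E(\sigma_1^{-v}\mid\sigma_0)\le B_v\sigma_0^{-v}$ for $\sigma_0\ge K$, if $K$ is large. Hence $g=(\sigma\vee K)^{-v}$ satisfies $Pg\le B_vg$ everywhere. Iteration gives
$$
E\{(\sigma_0/\sigma_j)^v\mid\sigma_0\}\le CB_v^j .
$$
Bound $1(\sigma_j>x)$ by $(\sigma_j/x)^{\kappa+\iota}$ on $\{\sigma_0\le x\}$, and by $(\sigma_j/x)^{\kappa-\iota}$ on the complement. Apply the last display with $v=k-\kappa\mp\iota$, and use Lemma 2. For small $\iota$ we obtain
$$
E\{(\sigma_0/\sigma_j)^k;\sigma_j>x\}\le CB^jx^{-\kappa},\qquad\text{with }\rho^kB<1 .
$$
Minkowski's inequality proves the first assertion.

Fix a lag $l$, and let $F$ be bounded and continuous. Let $E^0$ denote expectation when the $\mathsf e_j$ are i.i.d. copies of $\mathsf e$, and put $\Pi=A_1\cdots A_l$. By (12) and Lemma 2,
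$$
\begin{aligned}
&x^\kappa E\{F(\sigma_t/x,(\varepsilon_{t-j}/\sigma_t)_{j\le l});\ \sigma_t>x,\ \sigma_{t-l}>\iota x\}\\
&\qquad\to C_0\int_\iota^\infty E^0\{F(y\Pi,(\xi_j)_{j\le l});\ y\Pi>1\}\,\kappa y^{-\kappa-1}dy .
\end{aligned}
$$
As $\iota\downarrow0$, the right side tends to $C_0E^0\{\Pi^\kappa F(Y,(\xi_j)_{j\le l})\}$. Taking $F=1$ shows that the omitted event is negligible. The weight $\Pi^\kappa$ produces the law of the $\mathsf e_j$ specified in Section 3.2.

By (10) and differentiation of the recursions, $V_t/\sigma_t$ equals (6) with $\varepsilon_{t-j}/\sigma_t$ in place of $\xi_j$, up to an error $O(R_t/\sigma_t)$. Since $\beta_1^{i/2}|\varepsilon_{t-i}|\le C\sigma_t$, the terms involving lags beyond $l$ total at most $C\vartheta^lR_t$, for some $\vartheta<1$. The series (6) converge because $E\log A_j>0$. Letting $l\to\infty$ proves the weak convergence. The moment bound follows from $|V_t|\le CM_t$ and Fatou's lemma.

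Suppose $u'\Xi=0$ a.s., where $u=(u_1,u_\alpha,u_\beta)$. Given $\mathsf e_2,\mathsf e_3,\dots$, this reads
$$
\frac{u_\alpha}{2\alpha_1}+\frac{u_1'g_1\mathsf e_1+X}{A_1}+\frac{Q(\mathsf e_1)}{A_1^2}=0,\qquad X=\sum_{j\ge2}\frac{u_1'g_j\,\mathsf e_j}{A_2\cdots A_j},
$$
with $Q$ affine. Since $A_1$ is not a rational function of $\mathsf e_1$, we get $u_1'g_1=0$ and $X=0$. Varying $\mathsf e_2,\mathsf e_3,\dots$ in turn gives $u_1'g_j=0$ for all $j$, so $u_1=0$ by (C1). The last coordinate of $\Xi$ is not constant, and hence $u_\beta=u_\alpha=0$. ∎

Let $\kappa'=\kappa$ if $\kappa\le1$, and $\kappa'=k-1>1$ otherwise. We have $R_t1(M_t>x)\le x^{1-k}R_t^k\sigma_t^{k-1}$ and $R_t\ge1$. Lemma 3 and integration therefore give, for $x\ge2$,
$$
E(R_t;M_t>x)\le Cx^{-\kappa'},\qquad E(M_tR_t;M_t\le x)\le Cx^2\varpi(1/x). \tag{20}
$$
For $\kappa\le1$ the same argument gives
$$
E(R_t;\ M_t>x,\ \sigma_t\le\iota x)\le C\iota^{k-1-\kappa}x^{-\kappa}. \tag{21}
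$$
In particular, (16) and (20) show that $EJ_t$ is finite when $\kappa>1$. In Case F this follows from (14).

**Lemma 4.** *Let $\kappa\le1$.*

*(i) There are $K,x_0$ such that, with probability tending to one, for all $x\in[x_0,T^{1/(1+\kappa)}\log T]$,*
$$
\sum_tc_tV_tV_t'\,1(R_t\le K,\ M_t\le x)\succeq\gamma Tx^2\varpi(1/x)\,I .
$$

*(ii) If $\kappa=1$, then in probability*
$$
\eta_T^2\sum_tc_tV_tV_t'\to\Omega,\qquad \eta_T^2\sum_tc_tV_tV_t'\,1(\eta_TM_t\le1)\to\Omega/2 .
$$

*(iii) If $\kappa<1$, let $\Lambda_T$ put mass $c_t$ at $v_t=\eta_TV_t$, for $t\le T$. Then $\Lambda_T\to\Lambda$ vaguely on $\mathbb R^{n-2}\setminus\{0\}$, in probability.*

**Proof.** Let $F_t=F(\sigma_t,V_t,M_t)$, where $F$ is bounded by $T^C$ and is $T^C$-Lipschitz in its last two arguments. Truncate $V_t$ and $M_t$ at a sufficiently large multiple of $\log T$ lags. The resulting $L^2$ error in $F_t$ is smaller than any prescribed power of $1/T$, because $M_t$ has a moment of positive order. Exponential mixing then gives
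$$
\operatorname{Var}\sum_tF_t\le C(T\log T\,EF_t^2+T^{-1}). \tag{22}
$$
Below, $g_K$ is a Lipschitz cutoff equal to one on $[0,K/2]$ and zero beyond $K$.

(i) Take $F_t=\sigma_t^{-2}V_tV_t'g_K(R_t)1(y<\sigma_t\le2y)$. By Lemma 3, for large $K$ and $y$ we have $EF_t\succeq\gamma y^{-\kappa}I$ and $E|F_t|^2\le Cy^{-\kappa}$. By (22), $\sum_tF_t\succeq\gamma Ty^{-\kappa}I$, except with probability at most $Cy^\kappa\log T/T$. These probabilities have sum $o(1)$ over dyadic $y\le T^{1/(1+\kappa)}\log T$. Since $c_t\sigma_t^2\asymp\sigma_t$, summing over dyadic $y\le x/(2K)$ proves (i).

(ii) Here $k>2$, so Lemma 3 gives $E(c_tV_tV_t';\,y<\sigma_t\le2y)\to\Omega\log2$. The part with $R_t>K/2$ is at most $CK^{2-k}$, uniformly in $y$. For $0<v<1$, apply (22) to $c_tV_tV_t'g_K(R_t)1(\sigma_t\le T^v)$, whose second moment is $O(T^v)$. Letting $K\to\infty$ gives
$$
\eta_T^2\sum_tc_tV_tV_t'\,1(\sigma_t\le T^v)\to v\Omega .
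$$
For large $T$, the event $\{\eta_TM_t\le1\}$ contains $\{\sigma_t\le T^{1/2-\iota},R_t\le K\}$ and is contained in $\{\sigma_t\le T^{1/2+\iota}\}$. This proves the second limit. For the first, the range $T^{1-\iota}<\sigma_t\le T^{1+\iota}$ contributes $O(\iota)$ in mean, and $P(\max_t\sigma_t>T^{1+\iota})\to0$.

(iii) Let $g$ be Lipschitz with compact support away from zero, and put $x=1/\eta_T$, so that $T=x^{1+\kappa}$. If $g(v_t)\ne0$, then $M_t\ge\gamma x$ and $c_t\le CR_t/x$. By (21), the terms with $\sigma_t\le\iota x$ contribute $O(\iota^{k-1-\kappa})$ in mean to $\int|g|\,d\Lambda_T$. By Lemma 3, the sum of the remaining terms has mean tending to
$$
C_0\kappa\int_\iota^\infty Eg(y\Xi)\,y^{-2-\kappa}dy .
$$
Its variance is $O(\log T/x)$ by (22). Let $\iota\downarrow0$. ∎

### A.4 Localization

On a small neighborhood $\mathcal N$ of $\theta_0$, put
$$
D(\theta)=\max\{|a-a_0|^2,\ \varpi(|b-b_0|)\},
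$$
and define $\eta(\theta)$ by $\varpi(\eta(\theta))=D(\theta)$. Set $D=1$ outside $\mathcal N$. Note that $\varpi(\eta)/\eta$ is increasing for small $\eta$.

**Lemma 5.** *If $\mathcal N$ is small enough, then with probability tending to one,*
$$
\sum_tH_t(\theta)\,1\{\eta(\theta)M_t\le1\}\ge\gamma TD(\theta)\quad\text{for all }\theta\in\mathcal N\text{ with }TD(\theta)\ge1 .
$$

**Proof.** Choose $K$ such that $E(J_t;M_t\le K)$ is positive definite. On $\{M_t\le K\}$,
$$
H_t(\theta)=\tfrac18(\theta-\theta_0)'J_t(\theta-\theta_0)+o(|\theta-\theta_0|^2).
$$
By (14) or (16), the remainder divided by $|\theta-\theta_0|^2$ is bounded. Dominated convergence and the ergodic theorem show that the sum in the lemma is at least $\gamma T|\theta-\theta_0|^2$, uniformly on a small $\mathcal N$. This suffices unless $\kappa\le1$ and $\eta(\theta)=|b-b_0|$.

In that case, take $K$ from Lemma 4(i), and consider $t$ with $R_t\le K$ and $|b-b_0|M_t\le1$. By (17), $\Delta_t=(b-b_0)'V_t+O(|\theta-\theta_0|)=O(1)$. With $\bar c=(c_t+c_t(\theta))/2$, direct integration gives
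$$
1-H_t(\theta)=\frac{\Gamma(\bar c)}{\{\Gamma(c_t)\Gamma(c_t(\theta))\}^{1/2}}\;e^{(c_t-c_t(\theta))\Delta_t/4}\,\cosh(\Delta_t/2)^{-\bar c}.
$$
The first factor is at most one. The exponent in the second is $O(d_t^2/\sigma_t^2)=O(|\theta-\theta_0|^2)$. Therefore
$$
H_t(\theta)\ge\gamma c_t\{(b-b_0)'V_t\}^2-C|\theta-\theta_0|^2 .
$$
By Lemma 4(i) with $x=1/|b-b_0|$, the sum is at least $\gamma TD(\theta)-CT|\theta-\theta_0|^2$. A suitable convex combination of the two lower bounds proves the lemma. ∎

**Lemma 6.** *We have $\hat\theta\to\theta_0$ almost surely. For every $\iota>0$ there is $K$ such that, for large $T$, with probability at least $1-\iota$,*
$$
L_T(\theta_0+N_Tz)-L_T(\theta_0)\le-\gamma|z|\quad\text{whenever }|z|\ge K\text{ and }\theta_0+N_Tz\in\Theta. \tag{23}
$$

**Proof.** Let $\chi(x)=2\log\{(1+x)/2\}$ and $U_T(\theta)=\sum_t\chi(w_t(\theta))$. The function $\chi$ is Lipschitz on $[0,\infty)$, and $\log x\le\chi(x)\le x-1$. By (15),
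$$
L_T(\theta)-L_T(\theta_0)\le2U_T(\theta)+O(1)\quad\text{a.s., uniformly in }\theta\text{ and }T. \tag{24}
$$

Since $E_t(1+w_t)/2=1-H_t/2$, the variable $\exp\{(U_T+\sum_tH_t)/2\}$ has mean at most one for each $\theta$. By the moment bound following (14), the Lipschitz constant of its exponent is eventually at most $T^C$, almost surely. A union bound over a net of mesh $T^{-C}$ and the Borel–Cantelli lemma give
$$
\sup_\Theta\Big\{U_T(\theta)+\sum_tH_t(\theta)\Big\}\le C\log T\quad\text{eventually, a.s.}
$$
The uniform ergodic theorem applies to the bounded continuous functions $H_t$. So $\sum_tH_t\ge\gamma T$ eventually, outside any given neighborhood of $\theta_0$. This proves strong consistency. Together with Lemma 5, it also gives $U_T\le-\gamma TD$ on $\{TD\ge\log^2T\}$, with probability tending to one.

It remains to treat the shells $\{2^{j-1}<TD\le2^j\}$ with $j\ge j_0$ and $2^j\le2\log^2T$. Let $B_j=\{TD\le2^j\}$, and define $\eta_j$ by $T\varpi(\eta_j)=2^j$. In Case G, $ER_t^k<\infty$ implies $\max_tR_t\le T^{1/k}$ with probability tending to one. Here and in A.5 we therefore keep only indices satisfying the predictable condition $R_t\le T^{1/k}$. For these, $\tau_t\to0$ uniformly over the boxes, because $k>k_0$.

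Let $K_j=2$ in Case F and $K_j=2^{1+j/6}$ in Case G. On the $j$th shell we have $\eta(\theta)\ge\eta_j/2$, so Lemma 5 gives
$$
U_T(\theta)\le-\gamma2^j+\sup_{B_j}\Big|\sum_{\eta_jM_t\le K_j}(w_t-E_tw_t)\Big|+\sum_{\eta_jM_t>K_j}\sup_{B_j}\chi(w_t). \tag{25}
$$
Rescale $B_j$ to a fixed box and apply (9), with (14) in Case F and with (16) and (20) in Case G. The middle term has second moment at most $CK_j^32^j\le C2^{3j/2}$. It exceeds $\gamma2^j/3$ with probability at most $C2^{-j/2}$.

The summands in the last term are nonnegative. In Case F, Jensen's inequality and (14) bound their conditional means by $C\eta_jM_t$. By Markov's inequality, the probability that this term exceeds $\gamma2^j/3$ for some shell is at most
$$
C\sum_jE(M_t/\eta_j;\ \eta_jM_t>2)\le CE(M_t^2;\ M_t>\sqrt T/\log T)\to0 .
$$
In Case G, (18) gives
$$
\chi(w_t)\le(2\log w_t)_+\le G_t+C(d_t/\sigma_t)(1+|\varepsilon_t|/\sigma_t).
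$$
When $\eta_jM_t>K_j$, the right side has conditional mean at most $C\eta_jR_t$. By (20), the last term in (25) exceeds $\gamma2^j/3$ with probability at most $CK_j^{-\kappa'}$.

These bounds are summable in $j$. Thus, for large $j_0$, we have $U_T\le-\gamma TD$ on $\{TD\ge2^{j_0}\}$ with probability close to one. Finally, $TD(\theta_0+N_Tz)\ge\gamma|z|$ for $|z|\ge2$, and (24) gives (23). ∎

### A.5 Proofs of the theorems

**Proof of Theorems 1 and 2.** Let $\theta=\theta_0+N_Tz$, with $z=(z_a,u)$ in a fixed ball. All error terms below are uniform in $z$. Call $t$ *moderate* if $\eta_TM_t\le\iota$, and *large* otherwise. We take $\iota=1$, except when $\kappa<1$, where we let $T\to\infty$ and then $\iota\downarrow0$.

*Step 1: moderate indices.* Let $X_t=N_TS_t1(t\text{ moderate})$, with the $b$-coordinates replaced by zero when $\kappa<1$. We claim that
$$
\sum_tE\Big(\sup_z|\nabla_zw_t-X_t/2|^2;\ t\text{ moderate}\Big)\to0. \tag{26}
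$$
For coordinates with rate $\sqrt T$, this follows from dominated convergence, using (14) or (16). When $\kappa<1$, the $b$-coordinates contribute at most $C\iota^{1-\kappa}$, by (16) and (20). When $\kappa=1$, (11) and the second derivative bounds give, for moderate $t$,
$$
E_t\sup_z|\nabla_bw_t(\theta)-\nabla_bw_t(\theta_0)|^2\le Cd_t^2M_tR_t .
$$
By (20), $E(M_t^3R_t;M_t\le x)\le Cx^2$. So the $b$-coordinates contribute $O(T\eta_T^2)=O(1/\log T)$, and (26) follows.

Next, $\sum_tE_tX_tX_t'\to J_*$ in probability, where
$$
J_*=J,\qquad \operatorname{diag}(J_a,\Omega/2),\qquad \operatorname{diag}(J_a,0)
$$
in the regular cases, for $\kappa=1$, and for $\kappa<1$. The first and last cases follow from the ergodic theorem. For $\kappa=1$, (19) shows that the $bb$-block of $J_t$ is $c_tV_tV_t'+O(R_t^2)$ and the $ab$-block is $O(R_t)$, so Lemma 4(ii) applies.

The Lindeberg condition holds by stationarity for coordinates with rate $\sqrt T$. For $\kappa=1$, the terms $\eta_T\varepsilon_t\nabla_bc_t$ have total variance $O(1/\log T)$. The moderate terms $\eta_T(G_t-c_t)V_t$ have total fourth moment at most
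$$
CT\eta_T^4E(M_t^3R_t;\ \eta_TM_t\le1)\to0 .
$$
The martingale central limit theorem (Hall and Heyde, 1980, Theorem 2.23 and Corollary 3.1) now gives
$$
\sum_tX_t\Rightarrow X\sim N(0,J_*),\qquad \sum_tX_tX_t'\to J_*,\qquad \max_t|X_t|\to0 .
$$

By (9) and (26), the moderate terms satisfy $\sum(w_t-E_tw_t)=z'\sum X_t/2+o_p(1)$. By (26), both $\sum(w_t-1)^2$ and $\sum E_t(w_t-1)^2$ tend to $z'J_*z/4$, and $\max|w_t-1|\to0$. Use $E_t(w_t-1)=-E_t(w_t-1)^2/2$ and expand the logarithm to obtain
$$
\sum_{t\text{ moderate}}2\log w_t=z'\sum_tX_t-\tfrac12z'J_*z+o_p(1). \tag{27}
$$

*Step 2: large indices.* In Case F, $\max_tM_t=o_p(\sqrt T)$, so there are no large indices with probability tending to one. In Case G, (18) gives $\sup_z|\log w_t|\le CY_t$, where
$$
Y_t=G_te^{Cd_t}+(d_t/\sigma_t)(1+|\varepsilon_t|/\sigma_t).
$$
The Gamma Laplace transform gives $E_t\min(1,xG_t)\le2c_t\log(1+x)$. By (20), for $x\ge\iota$,
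$$
\sum_tE\{\min(1,Y_t);\ \eta_TM_t>x\}\le C_\iota T\eta_T^{1+\kappa'}x^{-\kappa'}. \tag{28}
$$
If $\kappa\ge1$, this tends to zero, and the large indices are negligible.

Suppose now that $\kappa<1$, so that $T\eta_T^{1+\kappa}=1$, and fix $\iota$. The sum of $Y_t$ over large $t$ is $O_p(1)$. Indeed, (28) controls the terms with $\eta_TM_t>K$, and the sum of the other terms has bounded mean. Since $\tau_t\to0$ uniformly, the sum of $d_t^2/\sigma_t^2$ over large $t$ is $o_p(1)$.

Linearize $c_t(\theta)$ in (18), using (17). The linear part is a martingale whose conditional variance is $o_p(1)$, and the remainders total $o(1)\sum Y_t$. Also, (17) gives $\Delta_t=u'v_t+o(1)d_t$ for large $t$. Enlarging the constant in $Y_t$ if necessary, we obtain
$$
\sum_{t\text{ large}}2\log w_t=\sum_{t\text{ large}}\big\{G_t(1-e^{-u'v_t})-c_tu'v_t\big\}+o_p(1). \tag{29}
$$

Choose $C_1$ with $|V_t|\le C_1M_t$. Every $t$ with $|v_t|>C_1\iota$ is then large. For large $t$ with $|v_t|\le C_1\iota$, the summand in (29) is $(G_t-c_t)u'v_t+O(G_t|v_t|^2)$. Over these indices,
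$$
E\sum c_t|v_t|^2\le C\iota\,T\eta_TE(R_t;\ \eta_TM_t>\iota)\le C\iota^{1-\kappa},
$$
so they are negligible as $\iota\downarrow0$. The indices with $|v_t|>K$ are negligible as $K\to\infty$, by (28). What remains is
$$
\int_{C_1\iota<|v|\le K}\big\{(1-e^{-u'v})\,\mathcal G_T(dv)-u'v\,\Lambda_T(dv)\big\}, \tag{30}
$$
where $\mathcal G_T$ puts mass $G_t$ at $v_t$.

*Step 3: the gamma limit.* Let $g$ be continuous with compact support away from zero. By Lemma 4(iii), in probability,
$$
\prod_tE_te^{ig(v_t)G_t}=\exp\Big\{-\int\log(1-ig)\,d\Lambda_T\Big\}\to\exp\Big\{-\int\log(1-ig)\,d\Lambda\Big\}.
$$
The sum $\sum_tX_t$ is approximated in $L^2$ by its restriction to $\{M_t\le K'\}$, as $K'\to\infty$. On that set $g(v_t)=0$ for large $T$. Each index thus contributes to at most one of the two sums, and the conditional characteristic functions factor. By (T3), $(\sum_tX_t,\mathcal G_T)\Rightarrow(X,\mathcal G)$, with $X$ and $\mathcal G$ independent. Since $\Lambda$ gives no mass to spheres centered at zero, (30) converges, as a continuous process in $u$, to the same integral for $(\mathcal G,\Lambda)$.

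By (7) and Lemma 3, $\int(|v|\wedge|v|^2)\,d\Lambda<\infty$. Hence $\int_{\iota<|v|\le1}v\,d(\mathcal G-\Lambda)$ is an $L^2$-bounded martingale as $\iota\downarrow0$, and $\int_{|v|\le1}|v|^2d\mathcal G<\infty$. Also $\int_{|v|>1}e^{C|v|}d\mathcal G<\infty$ a.s. for every $C$, because $\int_{|v|>1}\log(1+e^{C|v|})\,d\Lambda<\infty$. So (8) exists, and its truncations converge locally uniformly, almost surely.

*Step 4: conclusion.* Steps 1 and 2 show that $\min_t\inf_zw_t$ is bounded away from zero in probability. By (15), it follows that
$$
\sum_t\{\log\tilde w_t(\theta)-\log\tilde w_t(\theta_0)-\log w_t(\theta)\}=o_p(1),
$$
since each term tends to zero and the tails of the series are uniformly small. We have proved that, uniformly on compact sets,
$$
L_T(\theta_0+N_Tz)-L_T(\theta_0)\Rightarrow\log Z(z):=z'X-\tfrac12z'J_*z+\mathcal L(u), \tag{31}
$$
where the last term is present only if $\kappa<1$.

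The matrices $J$, $J_a$ and $\Omega$ are positive definite, by A.2 and Lemma 3. The support of $\mathcal G$ is almost surely that of $\Lambda$, which spans $\mathbb R^{n-2}$. So $\log Z$ is strictly concave in every case. The bound (23) passes to the limit, and therefore $Z$ is integrable and has a unique maximizer. By (23), $N_T^{-1}(\hat\theta-\theta_0)$ is tight, and by (31) it converges in law to this maximizer. This gives all the stated limits. In the regular cases, $I_T/T\to J$ by the ergodic theorem.

*Step 5: properties of $U$.* Let $\mathcal G^x(dv)=e^{x'v}\mathcal G(dv)$ for $x\in\mathbb R^{n-2}$. On an annulus, comparison of Laplace functionals shows that the law of $\mathcal G^x$ has density
$$
\exp\int\big\{(1-e^{-x'v})\,d\mathcal G-x'v\,d\Lambda\big\}
$$
with respect to that of $\mathcal G$ (see also Tsilevich, Vershik and Yor, 2001). Over a partition into annuli, the product of the Hellinger affinities is
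$$
\exp\Big\{-\int\log\cosh(x'v/2)\,\Lambda(dv)\Big\}\ge\exp(-C|x|^{1+\kappa}).
$$
By Kakutani's theorem the two laws are equivalent, with density $e^{\mathcal L(x)}$.

By (8), replacing $\mathcal G$ with $\mathcal G^x$ changes $\mathcal L(u)$ to $\mathcal L(u-x)-\mathcal L(-x)$, and hence $U$ to $U+x$. The law of $U$ is thus equivalent to all its translates, so it has a density. Take $x=2yu$, with $|u|=1$ and $y>0$, and split the affinity over $\{u'U\le y\}$ and its complement. The Cauchy–Schwarz inequality bounds it by $2P(|u'U|\ge y)^{1/2}$. This proves the tail bound. ∎

**Proof of Theorem 3.** (i) The case $\kappa>1$ is contained in Theorem 2. If $\kappa=1$, then (19) and Lemma 4(ii) give $N_TI_TN_T\to\operatorname{diag}(J_a,\Omega)$. The limit of $\hat b$ has covariance $2\Omega^{-1}$, and so $t_j\Rightarrow N(0,2)$.

Let $\kappa<1$. The squared correlation in (19) is $1/\{c_t\psi_1(c_t)\}$, which is bounded away from one because $c_t\le C$. Hence $J_t\succeq\gamma c_t\nabla m_t\nabla m_t'$. Also $I_T\succeq\gamma TI$ eventually, and $\nabla_am_t$ is bounded. It follows that, for all $z=(z_a,u)$,
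$$
z'I_Tz\ge\gamma\sum_tc_t(u'V_t)^2=\gamma\eta_T^{-2}\int(u'v)^2\,\Lambda_T(dv).
$$
The smallest eigenvalue of $\int_{1<|v|\le K}vv'\,d\Lambda$ grows like $K^{1-\kappa}$. By Lemma 4(iii),
$$
(I_T^{-1})_{jj}=\sup_{z\neq0}\frac{z_j^2}{z'I_Tz}=o_p(\eta_T^2).
$$
Since $U$ has a density, $|t_j|\to\infty$ in probability.

(ii) Put $\bar Z=Z/\int Z$ and $F(y)=\int_{z_j\le y}\bar Z(z)\,dz$. By (23) and (31), the posterior probability converges in law to $F(0)$. Under the measure with density $Z(x)$, the process $\bar Z$ has the law that $\bar Z(\cdot-x)$ has under the original measure. This is immediate for the Gaussian factor, and Step 5 proves it for the gamma factor. Since $\int Z(x)\bar Z(0)\,dx=1$, every bounded measurable $g$ satisfies
$$
Eg(F(0))=\int E\{Z(x)\,g(F(0))\bar Z(0)\}\,dx=E\int g(F(-x_j))\bar Z(-x)\,dx=\int_0^1g(y)\,dy .
$$
Thus $F(0)$ is uniform.

(iii) Give the presample the same law under $Q_{T,z}$ as under the true measure $P$. Then
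$$
\log(dQ_{T,z}/dP)=2\sum_t\log\tilde w_t(\theta_0+N_Tz),
$$
which is tight under $P$ by (15) and (31). Hence $P$ is contiguous to $Q_{T,z}$. For an estimator $\check\theta_j$ with the stated property, $(\check\theta_j-\theta_{0j})/(N_T)_{jj}$ would converge in $P$-probability to two different constants, which is impossible. ∎
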